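# A direct proof of convergence for coordinated approximate Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we revisit the convergence theorem of Melo and Ribeiro for coordinated approximate Q-learning (CAQL), an algorithm for cooperative multiagent Markov decision problems with a continuous state-space. We give a short proof that needs neither stochastic approximation theory nor the convergence theory of adaptive play. For learning, one scalar inequality yields both convergence and its rate. For coordination, we show that near a typical state a convention arises and persists with probability bounded away from zero, and then apply a zero–one law. The published statement is false as printed, so we prove a corrected form. The limit must be weighted by the learning policy, and two conditions are needed at states with several optimal actions. Counterexamples show that none of these corrections can be omitted. We also lower the required memory from $K(N+2)$ to $3K$, where $K$ is the sample size and $N$ the number of agents.

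**Keywords** Multiagent MDPs · Soft-state aggregation · Biased adaptive play · Nearest neighbors · Almost sure convergence

## 1 Introduction

In reinforcement learning, good behavior has to be inferred from sampled transitions and rewards. When several agents share a reward, even exact knowledge of the optimal Q-function leaves a difficulty, since the agents may pick components of different optimal joint actions [5].

Young [16] showed how conventions emerge when players respond to random samples of past play. Wang and Sandholm [15] developed this idea into *biased adaptive play* (BAP) and used it to learn optimal policies in finite team Markov games. Melo and Ribeiro [7] moved to continuous state-spaces. Their *approximate BAP* (ABAP) samples the plays made at the nearest previously visited states. Their algorithm CAQL runs ABAP alongside the Q-learning with soft-state aggregation (Q-SSA) of Singh et al. [11].

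The main result of [7], Theorem 6, asserts that CAQL converges with probability 1 (w.p.1). Its proof, the only one we know, imports a convergence theorem for stochastic approximation [4], a law of the iterated logarithm for stochastic algorithms [9] and the convergence theorem for BAP [15]. In this paper we dispense with all three, while keeping the division into two subproblems:

- *Learning.* Each Q-SSA parameter is an empirical average. Up to noise, the current error is therefore at most a fixed fraction of the average past error.
- *Coordination.* An isolated cluster of visits can reach a convention in $3K$ plays. Such a cluster can form around a typical state at any small scale and then screen that state from all other plays.

The theorem cannot be proved verbatim, because it has counterexamples. Apart from a missing weight in the formula for the limit, these come from two intermediate assertions of [7], its Theorem 3 and its Lemma 2, which hold only under further conditions. We obtain the full coordination conclusion whenever those two assertions are true. At states with a unique optimal action we need neither.

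Section 2 fixes the setting. Sections 3 and 4 treat learning and coordination, and Sect. 5 combines them. Section 6 presents the counterexamples, and Sect. 7 compares the two proofs. Facts on Markov chains are in Appendix A and the proofs are in Appendix B.

## 2 Background

### 2.1 Multiagent MDPs

We consider $N$ agents, a compact state-space $\mathcal X\subset\mathbb R^p$ and a finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$ of joint actions. The agents share a bounded reward $r(x,a,y)$ and a discount factor $\gamma\in[0,1)$.

A fixed stationary policy $\pi$ generates the *learning trajectory* $Z_t=(X_t,A_t,X_{t+1})$, $t\ge0$. Given measurable basis functions $\phi_1,\dots,\phi_M$ and a parameter matrix $\theta$, put

$$Q_\theta(x,a)=\sum_i\phi_i(x)\theta(i,a),\qquad V_\theta(x)=\max_aQ_\theta(x,a).$$

The following assumptions of [7] are in force throughout.

- **(A1)** The chain $\{X_t\}$ is geometrically ergodic in the sense of [7], recalled in Appendix A. Its invariant law $\mu$ has a Lebesgue density, and $\pi(x,a)>0$ for all $a$ and $\mu$-almost every ($\mu$-a.e.) $x$.
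- **(A2)** The $\phi_i$ are nonnegative, sum to one and are continuous $\mu$-a.e.

We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for the stationary trajectory. Parameters carry the max-norm. The space $\mathbb R^p$ carries any fixed norm, with open balls $U(y,\rho)$.

### 2.2 Biased adaptive play

A step of BAP takes as input a nonempty *target set* $D\subset\mathcal A$ and $m$ past joint actions. Independently of the others, each agent $k$ samples $K$ of these, uniformly and without replacement. Write $a_{-k}$ for $a$ with its $k$th component removed.

If the sample contains an element of $D$ and all its members have the same $a_{-k}$, the agent plays its component of the latest sampled element of $D$. Otherwise it scores each $a_k\in\mathcal A_k$ by the number of sampled $a'$ with $(a_k,a'_{-k})\in D$, and chooses uniformly among the best scores.

We call an action that the agent may choose an *answer* to its sample. Two properties are immediate.

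- **(P1)** The only answer of agent $k$ to $K$ copies of $a\in D$ is $a_k$.
- **(P2)** Any prescribed samples and answers for all agents occur with probability at least $q=\binom mK^{-N}|\mathcal A|^{-1}$.

## 3 The problem of learning

Let $n_t(a)$ count the times $s<t$ with $A_s=a$. At time $t$, Q-SSA changes only the column $a=A_t$, with step-size $\alpha_t=1/n_{t+1}(a)$:

$$\theta_{t+1}(i,a)=(1-\alpha_t)\theta_t(i,a)+\alpha_t\phi_i(X_t)\big[r(Z_t)+\gamma V_{\theta_t}(X_{t+1})\big].\tag{1}$$

Define $\theta^*$ by

$$\theta^*(i,a)=\mathbb E_\mu\big[\phi_i(X_0)\big(r(Z_0)+\gamma V_{\theta^*}(X_1)\big)\,\big|\,A_0=a\big].\tag{2}$$

Since $|V_\theta-V_{\theta'}|\le\|\theta-\theta'\|$, the right-hand side is a contraction with modulus at most

$$\beta=\gamma\max_{i,a}\mathbb E_\mu[\phi_i(X_0)\mid A_0=a]<1.$$

Thus (2) has exactly one solution. Formula (10) of [7] omits the conditioning on $A_0$, which makes no difference when $\pi$ does not depend on the state.

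For $t\ge3$, set

$$\mathcal E_t=\sqrt{\frac{\log\log t}{t}},\qquad
\mathcal R_t=\begin{cases}\mathcal E_t&\text{if }\beta<1/2,\\ \mathcal E_t\log t&\text{if }\beta=1/2,\\ t^{\beta-1}&\text{if }\beta>1/2.\end{cases}$$

The quantity called $\mathcal E_t$ in [7] has the same order as ours w.p.1.

**Theorem 1** *The error $e_t=\|\theta_t-\theta^*\|$ is $O(\mathcal R_t)$ w.p.1. In particular, $\theta_t\to\theta^*$ w.p.1.*

*Proof* See Appendix B.

A similar change of rate at $1/2$ is known for tabular Q-learning [14].

## 4 The problem of coordination

### 4.1 Approximate biased adaptive play

The *neighbors* of a state $y$ at time $t>m$ are the $m$ times $s<t$ for which $X_s$ is closest to $y$, with ties resolved in favor of later times. By the neighbors of $t$ we mean those of $X_t$ at time $t$. When speaking of distances, we place each time $s$ at the point $X_s$.

Let $D_t(y)$ be nonempty target sets determined by the learning trajectory. In ABAP, the play $\hat A_t$ results from a BAP step with target $D_t(X_t)$, applied to the plays made at the neighbors of $t$. Plays at times $t\le m$ are arbitrary. We say that $t$ *carries* $\hat A_t$. As in [7], the plays do not drive the chain, and the agents' random draws are independent of the learning trajectory.

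The agents' *policy at $x$* at time $t$ is the law of the play they would make if $X_t$ were $x$.

**Definition 1** The agents *settle at $x$ on $a$* if, for all large $t$, we have $a\in D_t(x)$ and every neighbor of $x$ carries $a$.

By (P1), their policy at $x$ then eventually chooses $a$ with certainty.

### 4.2 Convergence of ABAP

We first show that an isolated cluster of visits can agree. The device of prescribing samples in blocks of $K$ is Young's [16].

**Lemma 1** *Let $m\ge3K$ and fix the learning trajectory. Let $m<t_1<\dots<t_\ell$, with $\ell\ge3K$, be times at which the target is the same set $D$. Suppose that each $t_i$ has $\min(i-1,m)$ neighbors among $t_1,\dots,t_{i-1}$. Then, whatever was played before $t_1$, with probability at least $q^\ell$ the times $t_{2K+1},\dots,t_\ell$ all carry the same element of $D$.*

*Proof* See Appendix B.

The agreement must also survive the plays made farther away. The next definition expresses this in terms of the states alone.

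**Definition 2** Suppose that the first $\ell\ge m$ visits to $U(x,6R)$, at times $t_1<\dots<t_\ell$, all fall in $U(x,2R)$. Call $t_{2K+1},\dots,t_\ell$ *pure*. Recursively, call $t>t_\ell$ pure if $X_t\in U(x,R)$ and all neighbors of $t$ are pure. These $\ell$ visits form a *shield* for $x$, of radius $R$ and size $\ell$, if at all large times every neighbor of $x$ is pure.

After $t_\ell$, the neighbors of any point of $U(x,R)$ lie in $U(x,4R)$. Being a shield therefore depends only on the sequence of visits to $U(x,6R)$.

**Lemma 2** *For $\mu$-a.e. $x$ there are $c_0>0$ and $L<\infty$ such that, for all large integers $J$, the stationary chain has a shield for $x$ of radius $2^{-J}$ and size at most $L$ with probability at least $c_0$.*

*Proof* See Appendix B.

The idea of defending an isolated cluster by ever finer grids comes from work on nearest-neighbor coloring, a model of Preater [10] and Aldous [1]. The closest result is Lemma 2.1 of Basdevant et al. [2], which treats one neighbor and independent uniform points. Here the points form a Markov chain with an arbitrary invariant density.

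**Theorem 2** *Let $m\ge3K$. The following holds for $\mu$-a.e. $x$. Suppose there are a set $D$, a neighborhood $V$ of $x$ in $\mathcal X$ and an almost surely finite time $\tau$, determined by the learning trajectory, such that $D_t(y)=D$ for all $t\ge\tau$ and $y\in V$. Then w.p.1 the agents settle at $x$ on an element of $D$.*

*Proof* See Appendix B.

## 5 Coordinated approximate Q-learning

### 5.1 Combining Q-SSA and ABAP

Let $B$ be a positive function decreasing to zero, and let $\varepsilon_t=\varepsilon_0B(t)$ with $\varepsilon_0>0$. CAQL runs (1) together with ABAP, using the targets

$$D_t(y)=\{a: Q_{\theta_t}(y,a)\ge V_{\theta_t}(y)-\varepsilon_t\}.$$

We write $\mathbf{opt}(x)$ for the set of maximizers of $Q_{\theta^*}(x,\cdot)$.

### 5.2 Convergence of CAQL

**Theorem 3** *Assume (A1), (A2) and $m\ge3K$. In CAQL, $\theta_t\to\theta^*$ w.p.1. Moreover, for $\mu$-a.e. $x$, the agents settle at $x$ on an element of $\mathbf{opt}(x)$ w.p.1, provided that either $\mathbf{opt}(x)$ is a single action or both of the following hold:*

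- **(T1)** *$\mathbf{opt}$ is constant on a neighborhood of $x$;*
- **(T2)** *$e_t/B(t)\to0$ w.p.1, which is the case whenever $\mathcal R_t/B(t)\to0$.*

*Proof* See Appendix B.

Theorem 6 of [7] assumes (A1), (A2), $m\ge K(N+2)$ and $\mathcal E_t/B(t)\to0$. Its proof also relies on (T1) and (T2), but treats them as consequences of these assumptions.

They often are. When $\beta<1/2$, our condition $\mathcal R_t/B(t)\to0$ is exactly the published one. This happens, for example, if $\pi$ is uniform and no basis function has mean above $1/2$.

Condition (T1) holds $\mu$-a.e. whenever the basis functions are real-analytic near $\mu$-a.e. point. Indeed, on a ball where they are analytic, each difference $Q_{\theta^*}(\cdot,a)-Q_{\theta^*}(\cdot,a')$ vanishes either identically or on a relatively closed null set. This covers hard partitions and normalized Gaussian kernels.

## 6 Illustrative examples

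We now show that each correction is needed. All three examples satisfy every hypothesis of [7, Theorem 6]. They have $\mathcal X=[0,1]$, two agents with actions $1$ and $2$, and $K=1$, $m=4$, $\theta_0=0$, $\varepsilon_0=1$. Under $\pi$, the states are independent and uniform. We write the joint actions as $11,12,21,22$ and call $12$ and $21$ *mismatches*.

**Example 1** (The limit) Let transitions ignore the action, and take $M=1$, $\gamma=0$ and $r(x,a,y)=x$. Under $\pi$, agent 1 chooses action 1 with probability $(1+x)/3$ and agent 2 chooses uniformly. By the law of large numbers,

$$\theta_t(1,11)\to\frac{\int_0^1x(1+x)\,dx}{\int_0^1(1+x)\,dx}=\frac59.$$

The unweighted formula gives $1/2$.

**Example 2** (Condition (T2)) Let the basis functions be the indicators of intervals $I_1,I_2,I_3$ that partition $\mathcal X$ and have lengths $5/8$, $1/8$, $1/4$. Take $\pi$ uniform, $\gamma=4/5$ and $B(t)=\sqrt{(\log t)/t}$ for $t\ge3$.

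The next state is uniform on $I_1$ after $11$ or $12$, and uniform on $I_3$ after $22$. After $21$, it is uniform on $I_1$ or on $I_2$ according to a fair coin. Action $12$ in $I_1$ earns $+1$ or $-1$ according to the half of $I_1$ that contains the next state. The pairs $(I_2,11)$, $(I_2,22)$ and $(I_3,22)$ earn $0$, and all other pairs earn $-5$.

**Example 3** (Condition (T1)) Let transitions ignore the action, and take $\pi$ uniform, $\gamma=0$ and $B(t)=t^{-1/4}$. Let $f\not\equiv0$ be continuous, with $|f|\le1$ and $\int_0^1f=0$. The basis functions are $(1\pm f)/2$. At state $x$, action $11$ earns $f(x)$, action $22$ earns $-f(x)$, and mismatches earn $-2$.

**Theorem 4** *In Example 2, (T1) holds almost everywhere. In Example 3, (T2) holds. Nevertheless, in Example 2, and in Example 3 for a suitable $f$, there is a set of states $x$ of positive measure at which, w.p.1, the probability that the agents' policy assigns to $\mathbf{opt}(x)$ does not tend to one.*

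*Proof* See Appendix B.

Example 2 embeds the recursion of the critical elephant random walk, and we analyze it by the martingale method of Bercu [3]. Example 3 is in the spirit of Devroye's results [6] on the failure of pointwise almost sure convergence for nearest-neighbor estimates with few neighbors.

## 7 Discussion

### 7.1 Comparison with the original proof

The learning analysis of [7] decomposes the noise through a Poisson equation, verifies the hypotheses of [4], passes to a synchronous algorithm, and studies a differential equation in order to apply [9]. Inequality (4) below replaces all of this. Lemma 1 replaces best-response graphs, weak acyclicity and the BAP theorem. Beyond textbook analysis and probability, the only result quoted in proving Theorem 3 is the classical law of the iterated logarithm for Markov chains.

One step, Lemma 2, is longer than its counterpart, because the original argument has a gap there. It identifies ABAP near $x$ with BAP once the neighbors of $x$ share a target set. However, a new neighbor of $x$ responds to its own neighbors, which need not be those of $x$. A unanimous history at $x$ can thus be broken, which never happens in BAP. Shields close this gap.

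### 7.2 The ergodicity assumption

The definition of geometric ergodicity in [7] ranges over all initial laws and therefore implies uniform ergodicity. Our proof uses this fact. We make no claim under weaker notions of ergodicity.

## Appendix

## A Markov chains

Let $\mathsf P$ be the kernel of $\{X_t\}$, and write $\|\nu\|_{TV}=\sup_W|\nu(W)|$. In [7], geometric ergodicity means that there is $\varrho>1$ such that $\sum_t\varrho^t\|\nu\mathsf P^t-\mu\|_{TV}<\infty$ for every initial law $\nu$.

The operators $\nu\mapsto\varrho^t(\nu\mathsf P^t-\nu(\mathcal X)\mu)$ on finite signed measures are then pointwise bounded. By the uniform boundedness principle,

$$d(t):=\sup_y\|\mathsf P^t(y,\cdot)-\mu\|_{TV}=O(\varrho^{-t}),\qquad C_0:=\sum_{t\ge0}d(t)<\infty.$$

Thus $\{X_t\}$, and with it $\{Z_t\}$, is uniformly ergodic.

The law of the iterated logarithm [8, Theorem 17.0.1] gives the following. For a uniformly ergodic chain $\{Z_t\}$ with any initial law, and a bounded measurable $f$ with stationary mean $\bar f$, we have $\sum_{s<t}(f(Z_s)-\bar f)=O(t\mathcal E_t)$ w.p.1. Since $\sum_{3\le s<t}\mathcal E_s=O(t\mathcal E_t)$, summation by parts extends this, path by path, to

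$$\sum_{s<t}f(Z_s)u_s=\bar f\sum_{s<t}u_s+O(t\mathcal E_t)\tag{3}$$

for every bounded, possibly random, sequence with $u_{s+1}-u_s=O(1/s)$.

We also need three standard estimates on visits.

**Lemma 3** *Let $H$ count the visits to a measurable set $W$ at times $0,\dots,n-1$. For every initial law and all integers $k,\ell\ge0$:*

*(a) $\mathbb P(H\ge1)\ge\mathbb EH/(n\mu(W)+C_0)$.*

*(b) If $\ell\ge2(n\mu(W)+C_0)$, then $\mathbb P(H\ge k\ell)\le2^{-k}$.*

*(c) If $n\mu(W)\ge3C_0$, the probability of fewer than $m$ visits in $mkn$ steps is at most $m2^{-k}$.*

*Proof* For every initial law, $|\mathbb EH-n\mu(W)|\le C_0$. Restarting the chain at its first visit gives (a). For (b), Markov's inequality gives $\mathbb P(H\ge\ell)\le1/2$ from every state, and we restart after every $\ell$th visit. For (c), part (a) shows that $n$ steps produce a visit with probability at least $1/2$ from every state. Each of $m$ successive blocks of $kn$ steps therefore misses $W$ with probability at most $2^{-k}$. □

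## B Proofs

### B.1 Proof of Theorem 1

All bounds hold on almost every path. By (1), $\|\theta_t\|\le\max(\|\theta_0\|,\sup|r|/(1-\gamma))$. By (3), $n_t(a)=p_at+O(t\mathcal E_t)$, where $p_a=\mathbb P_\mu(A_0=a)>0$. Hence $e_t$ is bounded and has increments $O(1/t)$.

Unrolling (1) gives

$$n_t(a)\big(\theta_t(i,a)-\theta^*(i,a)\big)=\sum_{s<t}\mathbb I_{\{A_s=a\}}\Big(\phi_i(X_s)\big[r(Z_s)+\gamma V_{\theta_s}(X_{s+1})\big]-\theta^*(i,a)\Big).$$

(Starting the counters at one, as in the pseudo-code of [7], only adds $O(1)$.)

With $\theta^*$ in place of $\theta_s$, the summand is a bounded function of $Z_s$, of stationary mean zero by (2). This replacement changes the summand by at most $\gamma\mathbb I_{\{A_s=a\}}\phi_i(X_s)e_s$. Put $S_t=\sum_{s<t}e_s$. By (3), the sum has absolute value at most $\beta p_aS_t+O(t\mathcal E_t)$. Dividing by $n_t(a)$ and maximizing over $(i,a)$, we obtain

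$$e_t\le\beta S_t/t+O(\mathcal E_t).\tag{4}$$

Thus $S_{t+1}\le(1+\beta/t)S_t+O(\mathcal E_t)$. Divide by $\prod_{s\le t}(1+\beta/s)\asymp t^\beta$ and sum to get

$$S_t=O\Big(t^\beta\sum_{3\le s\le t}s^{-\beta}\mathcal E_s\Big)=O(t\mathcal R_t).$$

Substituting into (4) completes the proof. □

### B.2 Proof of Lemma 1

By (P2), it suffices to prescribe suitable samples and answers at each time. For $i\le3K$, all of $t_1,\dots,t_{i-1}$ are neighbors of $t_i$.

Let $h$ consist of the plays at $t_1,\dots,t_K$, and fix a joint answer $a'$ to $h$. At $t_{K+1},\dots,t_{2K}$, let all agents sample $h$ and play $a'$. Call these $K$ plays $h'$. There is an $a\in D$ each of whose components is an answer to $h$ or to $h'$:

- If $a'\in D$, take $a=a'$.
- If $a'\notin D$ and some $a\in D$ differs from $a'$ only in component $k$, then $a_k$ answers $h'$ and the other components answer $h$.
- Otherwise every action of every agent scores zero against $h'$, and any $a\in D$ will do.

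We can therefore prescribe $a$ at $t_{2K+1},\dots,t_{3K}$. Each later $t_i$ has at least $3K$ neighbors among $t_1,\dots,t_{i-1}$, and inductively at most $2K$ of them fail to carry $a$. Let every agent sample $K$ copies of $a$. By (P1), $t_i$ carries $a$ too. □

### B.3 Proof of Lemma 2

Write $R_j=2^{-j}$. We first choose the admissible states $x$ and place grids around them. We then show how a shield is kept and how it is started.

**Typical states.** For $\mu$-a.e. $x$ there are $\Lambda<\infty$ and numbers $\delta_j\ge0$ with $\sum_j\delta_j^{p+1}<\infty$ such that

$$\Lambda^{-1}\rho^p\le\mu(U(y,\rho))\le\Lambda\rho^p\quad\text{for }y\in U(x,R_j),\ \ \delta_jR_j\le\rho\le1.\tag{5}$$

To see this, note that by Lebesgue's differentiation theorem $\mu$-a.e. $x$ lies, for some integer $n$, in the compact set

$$F=\{y:\rho^p/n\le\mu(U(y,\rho))\le n\rho^p\text{ for }0<\rho\le2\}.$$

Let $\Delta(y)$ be the distance from $y$ to $F$. We use the classical Marcinkiewicz integral [12, Chap. I]. By Tonelli's theorem,

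$$\int_F\int_{U(x,2)}\frac{\Delta(y)}{\|x-y\|^{p+1}}\,dy\,dx\le\int_{0<\Delta(y)<2}\Delta(y)\int_{\|z\|\ge\Delta(y)}\frac{dz}{\|z\|^{p+1}}\,dy<\infty.$$

So the inner integral on the left is finite for almost every $x\in F$. For such $x$, put $\delta_j=2R_j^{-1}\sup_{U(x,R_j)}\Delta\le2$.

Since $\Delta$ is 1-Lipschitz, it is at least $\delta_jR_j/4$ on a ball of that radius inside $U(x,2R_j)$. Hence $\delta_j^{p+1}$ is at most a constant times $R_j^{-p-1}\int_{U(x,2R_j)}\Delta$. The sum of these bounds over $j\ge0$ is at most a constant times the inner integral. Finally, for $y$ and $\rho$ as in (5), a point $y'\in F$ nearest to $y$ satisfies $U(y',\rho/2)\subset U(y,\rho)\subset U(y',2\rho)$. This proves (5).

Also, for $\mu$-a.e. $x$ and every integer $b$, as $R\to0$,

$$\mathbb P_\mu\big(X_s\in U(x,R)\setminus\{X_0\}\text{ for some }s\le b\ \big|\ X_0\in U(x,R)\big)\to0.\tag{6}$$

Indeed, let $\psi_k(y)$ be the probability, starting from $y$, that $0<\|X_s-y\|<1/k$ for some $s\le b$. For $2R\le1/k$, the left side of (6) is at most the $\mu$-average of $\psi_k$ over $U(x,R)$. This average tends to $\psi_k(x)$ for $\mu$-a.e. $x$, and $\psi_k(x)\downarrow0$ as $k\to\infty$.

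Fix $x$ satisfying (5) and (6).

**Grids.** Put $\kappa=p+3$ and $\sigma=\kappa(p+1)$. Let $G\ge4$ be an integer, chosen below. Take $J$ so large that $\delta_j\le G^{-\kappa}$ for $j\ge J-1$.

Set $g_J=G$, and let $g_{j+1}$ be the largest integer $g\le2g_j$ with $\delta_{j+1}\le g^{-\kappa}$. Then $g_j\ge G$ for all $j\ge J$. Either $g_{j+1}=2g_j$ or $\delta_{j+1}>(2g_{j+1})^{-\kappa}$, so $g_{j+1}^{-\sigma}\le\frac12g_j^{-\sigma}+2^\sigma\delta_{j+1}^{p+1}$. Summing,

$$\sum_{j\ge J}g_j^{-\sigma}\le2G^{-\sigma}+2^{\sigma+1}\sum_{j>J}\delta_j^{p+1}.\tag{7}$$

Let $\rho_j=R_jg_j^{-\kappa}$, so that $\rho_j\ge\delta_jR_j$ and $\rho_{j+1}\ge2^{-\kappa-1}\rho_j$. Cover $U(x,R_j)$ by at most $Cg_j^{\kappa p}$ balls of radius $\rho_j$ centered in it, and call them the *$j$-cells*. Here and below, $c$, $C$ and $C'$ are positive constants independent of $G$, $J$ and $j$.

**Keeping a shield.** Consider consecutive time intervals, called stages $J,J+1,\dots$. Stage $j$ consists of $g_j^{p+1}$ windows of $\lceil(g_j\rho_j)^{-p}\rceil$ steps each. It *succeeds* if:

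1. in each window, each ball $U(z,2g_j\rho_j)$, with $z$ the center of a $j$-cell, receives fewer than $g_j$ visits;
2. during the stage, each $(j+1)$-cell receives at least $m$ visits.

By (5), the length of a window times the mass of a ball in condition 1 is at most $C$. The stage has at least $g_j\rho_j^{-p}$ steps, and each $(j+1)$-cell has mass at least $c\rho_j^p$. By Lemma 3(b,c) and a union bound, the stage fails with probability at most

$$Cg_j^{C}e^{-cg_j}\le C'g_j^{-\sigma},$$

whatever its initial state. By (7), we can now fix $G$ so that, for all large $J$ and from any state, all stages succeed with probability at least $1/2$.

Suppose that the visits $t_1,\dots,t_\ell$ of Definition 2 precede stage $J$. Consider the property

$(\mathrm I_j)$: *all visits so far to $U(x,R_j)$ are pure, and every $j$-cell has been visited at least $m$ times.*

Assume that $(\mathrm I_j)$ holds when stage $j$ begins and that the stage succeeds. Throughout the stage, every point of $U(x,R_j)$ has all its neighbors within distance $2\rho_j$.

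We claim that if all visits to $U(x,R)$, where $R\le R_j$, are pure when a window begins, then all visits to $U(x,R-2g_j\rho_j)$ are pure when it ends. Otherwise, take an impure visit to the smaller ball. It belongs to this window and has an impure neighbor within distance $2\rho_j$. That neighbor lies in $U(x,R)$, so it too belongs to this window. Continuing, we find $g_j$ visits in the window within distance $2(g_j-1)\rho_j$ of the first. As the first lies in a $j$-cell, this contradicts condition 1.

Over the whole stage, the radius thus shrinks by at most $2g_j^{p+2}\rho_j=2R_j/g_j\le R_j/2$. Together with condition 2, this gives $(\mathrm I_{j+1})$ at the end of the stage. Since $2\rho_j<R_{j+1}$, the neighbors of $x$ are pure throughout the stage. Hence $(\mathrm I_J)$ and the success of all stages produce a shield.

**Starting a shield.** Put $U=U(x,6R_J)$. Form a list $W_1,\dots,W_n$ consisting of $2K$ copies of the annulus $U(x,2R_J)\setminus U(x,R_J)$, followed by at least $m$ copies of each $J$-cell. We can take $n$ independent of $J$.

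All these sets lie in $U(x,2R_J)$. By (5), $\mu(W_i)\ge\lambda\mu(U)$ for some $\lambda\in(0,1]$ independent of $J$. (The annulus contains a ball of radius $R_J/2$, to which (5) applies with $j=J-1$.)

Let $\eta=\lambda/(4+4C_0)$, choose $b$ with $d(b)\le\eta^2$, and let $w=\lceil\eta/\mu(U)\rceil$. Then $w\mu(U)\to\eta$ as $J\to\infty$.

In $w$ steps, the stationary chain visits $W_i$ with probability at least $\lambda\eta/(1+C_0)=4\eta^2$, by Lemma 3(a). For large $J$, it visits two distinct points of $U$ with probability at most

$$w\mu(U)\big[o(1)+d(b)+w\mu(U)\big]\le2\eta^2.$$

Here we sum over the time of the earlier visit, use (6) for lags up to $b$, and compare with the stationary chain for longer lags. So, with probability at least $2\eta^2$, the chain visits $W_i$ and avoids $U\setminus W_i$. After a gap of $b$ steps, the same event has probability at least $\eta^2$ from any state.

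Run the stationary chain through $n$ blocks, each a gap of $b$ steps followed by $w$ steps. With probability at least $\eta^{2n}$, the event for $W_i$ occurs in block $i$ for every $i$. The probability of a visit to $U$ during a gap is at most $nb\mu(U)$, which tends to zero. For large $J$, the expected total number of visits to $U$ is at most $n$, so this number exceeds $L=4n\eta^{-2n}$ with probability at most $\eta^{2n}/4$.

Consequently, for large $J$, all of the following hold with probability at least $\eta^{2n}/2$:

- the blocks contain $\ell\le L$ visits to $U$, all in $U(x,2R_J)$;
- the first $2K$ of these visits lie outside $U(x,R_J)$;
- every $J$-cell is visited at least $m$ times.

These imply $\ell\ge m$ and $(\mathrm I_J)$. Begin stage $J$ after the last block. The Markov property gives the lemma with $c_0=\eta^{2n}/4$. □

### B.4 Proof of Theorem 2

Take $x$ as in Lemma 2. Discarding countably many states, assume that $\mathbb P(X_s=x)=0$ for all $s$. Fix $T>m$, and let $E$ be the event that $\tau>T$ or the agents settle at $x$ on an element of $D$. Let $\mathcal F_t$ be the history of states, actions and plays up to time $t$.

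Fix $t\ge T$, and choose $b\ge1$ with $d(b)\le c_0/2$. Given $\mathcal F_t$, for all large $J$, the sequence $X_{t+b},X_{t+b+1},\dots$ has a shield of radius $R_J$ and size at most $L$ with probability at least $c_0/2$. The conditional probability of a visit to $U(x,6R_J)$ before time $t+b$ tends to zero w.p.1 as $J\to\infty$. If there is no such visit, the shield is also a shield for the whole trajectory.

Now condition also on the whole learning trajectory. Suppose that it has such a shield, that $\tau\le T$, and that $J$ is so large that $U(x,2R_J)\cap\mathcal X\subset V$. The visits $t_1,\dots,t_\ell$ are less than $4R_J$ apart, and more than $4R_J$ away from every other visit made by time $t_\ell$. Lemma 1 therefore applies. With probability at least $q^L$, the times $t_{2K+1},\dots,t_\ell$ carry a common $a\in D$. By (P1) and induction, every pure time then carries $a$, so the agents settle at $x$.

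Letting $J\to\infty$, we get $\mathbb P(E\mid\mathcal F_t)\ge c_0q^L/2$ w.p.1, for every $t\ge T$. By Lévy's zero–one law, the left side converges w.p.1 to the indicator of $E$. Hence $\mathbb P(E)=1$. Now let $T\to\infty$. □

### B.5 Proof of Theorem 3

Theorem 1 gives $\theta_t\to\theta^*$ and the sufficient condition for (T2). Note that $|Q_{\theta_t}-Q_{\theta^*}|\le e_t$ everywhere.

Let $x$ be a continuity point of all the $\phi_i$ to which Theorem 2 applies, and put $D=\mathbf{opt}(x)$. There are $\delta>0$ and a neighborhood $V$ of $x$ such that $Q_{\theta^*}(y,a)\le V_{\theta^*}(y)-\delta$ for all $y\in V$ and $a\notin D$. Once $\varepsilon_t+2e_t<\delta$, we have $D_t(y)\subset D$ on $V$.

If $D$ is a single action, equality follows because $D_t(y)$ is nonempty. Otherwise, use (T1) to shrink $V$ until $\mathbf{opt}=D$ on $V$. By (T2), eventually $2e_t\le\varepsilon_t$, and then $D\subset D_t(y)$ on $V$. In both cases, Theorem 2 completes the proof. □

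### B.6 Proof of Theorem 4

This subsection plays no part in the proof of Theorem 3.

**A necessary condition for convergence.** Suppose that $D_t(x)\subset\{11,22\}$. If a neighbor of $x$ carries a play outside $D_t(x)$, both agents sample it with probability $1/16$. They then mismatch with probability at least $1/2$: either one of them chooses uniformly, or the play is a mismatch and they exchange its components. If instead both $11$ and $22$ are targets and occur among the neighbors, the agents mismatch with probability at least $1/16$.

At most one neighbor of $x$ changes at each step. So, if $D_t(x)\subset\{11,22\}$ eventually and the probability of a mismatch at $x$ tends to zero, the agents settle at $x$. At the states considered below, $\mathbf{opt}(x)=\{11,22\}$, and it therefore suffices to rule out settling.

**Example 2.** Condition (T1) holds in the interior of each interval. Equation (2) is solved by $\theta^*(i,a)=-5\mu(I_i)$ for the pairs with reward $-5$, and $\theta^*(i,a)=0$ for the other four. In particular, $\mathbf{opt}=\{11,22\}$ on $I_2$.

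By induction, all entries of $\theta_t$ are at most $5$, those with reward $-5$ are nonpositive, and $\theta_t(3,22)=\theta_t(2,22)=0$. Let $z_t=\theta_t(1,12)$. By Theorem 1, eventually $V_{\theta_t}=z_t$ on $I_1$. Unrolling (1) and using (3), we find

$$z_t=\frac1{2t}\sum_{s<t}z_s+O(\mathcal E_t),\qquad\theta_t(2,11)=\frac1{10t}\sum_{s<t}z_s+O(\mathcal E_t).$$

Hence $\theta_t(2,11)=z_t/5+o(B(t))$.

Let $\zeta_n$ be the value of $z$ after the $n$th use of action $12$ by $\pi$. Let $\chi_n$ indicate that this use occurs in $I_1$, and let $\omega_n=\pm1$ record the half of $I_1$ reached next. For $n\ge2$, the variables $\chi_n$ and $\omega_n$ are independent of each other and of the history through the previous use and its transition. The sign $\omega_n$ is fair. Distinguishing whether or not the two uses are consecutive gives $\mathbb P(\chi_n=1)=\frac14+\frac34\cdot\frac12=\frac58$.

For all large $n$,

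$$(n+1)\zeta_{n+1}=\Big(1+\frac1{2n}\Big)n\zeta_n+\xi_{n+1},\qquad\xi_{n+1}=\chi_{n+1}\omega_{n+1}+\gamma\Big(\chi_{n+1}-\frac58\Big)\zeta_n.$$

The $\xi_n$ are bounded martingale differences with conditional variance at least $5/8$. With $\Pi_n=\prod_{k<n}(1+\frac1{2k})\asymp\sqrt n$, it follows that

$$n\zeta_n/\Pi_n=O(1)+\sum_{2\le k\le n}\xi_k/\Pi_k.$$

Stout's law of the iterated logarithm [13] implies that a martingale with bounded increments and predictable variance $v_n\to\infty$, divided by $\sqrt{2v_n\log\log v_n}$, has upper limit $1$ and lower limit $-1$ w.p.1. Here $v_n\asymp\log n$, and $n\sim t/4$.

Thus $z_t/B(t)$, and with it $\theta_t(2,11)/B(t)$, is unbounded above and below. On $I_2$, the target is $\{11\}$ infinitely often and $\{22\}$ infinitely often, so the agents settle at no state of $I_2$.

**Example 3.** Here $\beta=0$, so (T2) holds. By (2), mismatches have value $-1$, and

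$$Q_{\theta^*}(x,11)=-Q_{\theta^*}(x,22)=\tfrac12f(x)\int_0^1f^2.$$

Choose continuous, odd, 1-periodic functions $f_k$ with $|f_k|\le1$, each equal to $1$ on some interval and supported on a fraction at most $4^{-k}$ of the period. Put

$$f(y)=\sum_{k\ge1}4^{-k}f_k(\lambda_ky),$$

with positive integers $\lambda_k$ chosen below. Let $O_k$ be the relatively open subset of $[0,1]$ outside the supports of the first $k$ terms. The set $O=\bigcap_kO_k$ has measure at least $2/3$, and $f$ vanishes on it.

Draw $x$ uniformly, independently of the trajectory. Let $Y_1,Y_2,\dots$ be the *records*, meaning the states closer to $x$ than all earlier ones. Their joint law with $x$ does not depend on $f$, and $Y_n\to x$. Any finite set of records has a joint density, being a selection of distinct terms from countably many independent uniform variables.

Given $\lambda_1,\dots,\lambda_{k-1}$, choose $n_k>2^{12k}$ such that

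$$\mathbb P\big(x\in O_{k-1},\ Y_n\notin O_{k-1}\text{ for some }n\ge n_k\big)\le2^{-k}.$$

By the Riemann–Lebesgue lemma, any finite set of the variables $\lambda Y_n\bmod1$ converges in law to independent uniform variables as $\lambda\to\infty$. We can thus choose $\lambda_k$ so that, with probability at least $1-2^{-k}$, the values $f_k(\lambda_kY_n)$ with $n\ge n_k$ include both $1$ and $-1$.

By the Borel–Cantelli lemma and Fubini's theorem, the following holds w.p.1 for almost every $x\in O$. For all large $k$ there are records $Y$ and $Y'$, arriving at times $t\ge2^{12k}$, with $f(Y)\ge\frac23 4^{-k}$ and $f(Y')\le-\frac23 4^{-k}$. In particular, $f\not\equiv0$. At those times $\varepsilon_t+2e_t=O(8^{-k})$, so for large $k$ the targets at $Y$ and $Y'$ are $\{11\}$ and $\{22\}$, respectively.

When the target is $\{ii\}$, agent 1 plays $i$ with probability at least $1/2$, whatever its sample. Conditioning on the learning trajectory, we see that w.p.1 agent 1 plays each of its two actions at infinitely many records. Every record is a neighbor of $x$ just after its arrival, so the agents do not settle at $x$. □
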